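# Critical Rates for Adaptive Learning with Decreasing Beta-Distributed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the weight on new payoffs may decrease before the convergence results of Funai (2013) for payoff assessment learning are lost. Each player starts from untied assessments within the payoff ranges of his actions and always chooses the action with the highest assessment. The $m$-th payoff from an action receives an independent $\mathrm{Beta}(1,c_m)$ weight, where $c_m\ge1$ is non-decreasing and regularly varying. For three classes of games, we find the necessary and sufficient condition for almost sure convergence to a strict Nash equilibrium throughout the class. It is: (i) $\liminf c_m/\log m=0$ for games satisfying Funai's maximin condition; (ii) $\sum 1/c_m^2=\infty$ for such games without payoff ties; and (iii) $\sup_n\sum_{n<m\le n^2}1/c_m=\infty$ for unanimity games. The critical mean weights are thus $1/\log m$, $1/\sqrt m$ and $1/(m\log m)$. Necessity is shown by explicit examples. In particular, weights of this family that satisfy the Robbins–Monro conditions produce, with positive probability, a permanent cycle in one fixed 3×3 game.

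**Keywords:** payoff assessment; learning rate; coordination failure; Pólya urn

---

## 1. Introduction

A player who does not know which game he is playing can still learn from his own payoffs. In the model of Sarin and Vahid [1] (SV, hereafter), he keeps one assessment for each action and chooses the action whose assessment is highest. He then moves that assessment toward the payoff he receives. The size of the move is set by a weighting parameter.

Funai [2] shows that this rule can find a strict Nash equilibrium without any experimentation. His main theorem covers games in which every other action profile leaves some player below his maximin payoff. It also covers games in which payoffs are constant outside equilibrium. The theorem assumes that the weights are random and identically distributed over time, so that the millionth payoff from an action moves its assessment as much as the first.

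It is natural to let the weights decrease with experience. Funai treats one such rule, the arithmetic mean, in 2×2 coordination games with zero off-diagonal payoffs. There, coordination fails only if the initial assessments satisfy an exact equality. This might suggest that decreasing weights are harmless.

In this paper, we show that they are not, and we determine how much decrease can be allowed within one family of weights. The $m$-th payoff from an action receives a $\mathrm{Beta}(1,c_m)$ weight, whose mean is $1/(1+c_m)$, where $c_m\ge 1$ is non-decreasing. This family connects the two cases above. A constant $c_m$ satisfies the assumptions of Funai's theorem. The choice $c_m=m$ gives the random version of the arithmetic mean known as the Bayesian bootstrap [3].

For regularly varying $c_m$, the following table gives the exact condition for almost sure convergence to a strict Nash equilibrium in every game of a class and from all admissible initial assessments. The second row does not need regular variation.

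| Class of games | Exact condition | Example ($\alpha\ge0$) |
|---|---|---|
| Maximin condition | $\liminf c_m/\log m=0$ | $c_m=(\log em)^\alpha$: if and only if $\alpha<1$ |
| Maximin condition, no payoff ties | $\sum 1/c_m^2=\infty$ | $c_m=m^\alpha$: if and only if $\alpha\le 1/2$ |
| Unanimity games | $\sup_n\sum_{n<m\le n^2}1/c_m=\infty$ | $c_m=m(\log em)^\alpha$: if and only if $\alpha<1$ |

Each rate comes from a different kind of failure. At the first rate, a player begins to average out the erratic behaviour of an indifferent opponent, so that bad payoffs no longer drive him away from an action. Beyond the second, switching becomes so cheap, in terms of lost assessment, that players can follow a cycle forever. At the third, players may still try every action infinitely often, but too rarely to try the same action together.

The second condition is the negation of the square-summability required by Robbins and Monro [4]. Hence, within this family, the usual step sizes of stochastic approximation always destroy the convergence theorem.

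## 2. Literature Review

The closest work is Funai [2], from which we take the model and the payoff conditions. Sarin [5] studies the SV rule in the prisoner's dilemma. The same rule, possibly with a continuation term, is now studied as greedy Q-learning. Conjeaud [6] analyses it in social dilemmas with a constant learning rate. Xu and Zhao [7] show that it settles in Bertrand-type games when assessments lie on a finite grid. The monotonicity of the second highest assessment, which we use in Lemma 1, appears in [6]. These two analyses do not involve vanishing weights.

Decreasing weights are standard when choices are perturbed, as in Leslie and Collins [8] and Cominetti, Melo and Sorin [9], who use stochastic approximation. It is known from that theory that steps of order $o(1/\log m)$ average out sub-Gaussian noise (Benaïm [10]). Our three-player example uses this idea, with noise generated by one of the players. Lamberton, Pagès and Tarrès [11] find step-size thresholds for a different, single-agent reinforcement rule, which becomes reliable when the steps decrease fast. We know of no earlier exact conditions on the rate of decrease for the unperturbed SV rule in games.

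Three further ideas are borrowed. Beta-distributed learning rates are used in Q-learning by Tiapkin *et al.* [12]. Cycles with lengthening phases go back to Shapley's example for fictitious play [13]. The link between exponential variables and urns in Lemma 3 is the embedding of Athreya and Karlin [14] and of H. Rubin (see Davis [15]).

Section 3 sets out the model, and Section 4 gives the first two critical rates. Section 5 contains the corresponding examples. Section 6 treats unanimity games, Section 7 returns to the arithmetic mean, and Section 8 concludes. The longer proofs are in the Appendix.

## 3. General Games

There are $M$ players. Player $i$ has a finite set $S^i$ of at least two actions and a payoff function $u^i$. His assessment of action $a$ in period $n$ is $Q^i_n(a)$.

As in [2], the initial assessment of an action lies strictly between its lowest and highest payoffs, or equals its payoff if that is constant. We also require each player's initial assessments to be distinct. Such initial assessments are called *admissible*.

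In period $n$, player $i$ chooses the action $s^i_n$ with the highest assessment and receives $u^i_n=u^i(s_n)$. Only the assessment of the chosen action is revised. Its new value is:

$$X^i_n=Q^i_{n+1}(s^i_n)=(1-\lambda^i_n)Q^i_n(s^i_n)+\lambda^i_nu^i_n$$

Fix a sequence $1\le c_1\le c_2\le\cdots$. If player $i$ is choosing $s^i_n$ for the $m$-th time, we put $\kappa^i_n=c_m$ and:

$$1-\lambda^i_n=\exp(-\xi^i_n/\kappa^i_n)$$

where the $\xi^i_n$ are independent standard exponential variables. Thus, $\lambda^i_n$ has the $\mathrm{Beta}(1,c_m)$ distribution. Given the past, we have:

$$\Pr(1-\lambda^i_n\le x)=x^{\kappa^i_n}\quad\text{for }x\in[0,1],\qquad 1\le\kappa^i_n\le c_n \tag{1}$$

A revised assessment is either unchanged or continuously distributed. Therefore, ties between a player's assessments have probability zero, and we ignore them.

We write $R^i_n$ for player $i$'s second highest assessment. He *switches* in period $n$ if $s^i_{n+1}\ne s^i_n$, that is, if $X^i_n<R^i_n$. A *phase* is a maximal interval of periods with a constant action profile. Players *end up playing* $s$ if $s_n=s$ for all large $n$.

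Let $g^i(a)=\max_{b\ne a}\min_{t^{-i}}u^i(b,t^{-i})$. A game satisfies the *maximin condition* if, at each profile $s$ that is not a strict Nash equilibrium, some player $i$ has $u^i(s)<g^i(s^i)$. This is condition (i) of Theorem 1 in [2], together with the assumption made there that pure equilibria are strict. A game has *no payoff ties* if $u^i(s)\ne u^i(t)$ whenever $s^i\ne t^i$.

Put $\Gamma(x)=\sum_{1\le m\le x}1/c_m$. The sequence $(c_m)$ is *regularly varying* with index $\beta\ge0$ if $c_{\lfloor xm\rfloor}/c_m\to x^\beta$ for every $x>0$. We assume this only where stated. It implies that $c_m=m^{\beta+o(1)}$ and that $c_{m'}/c_m\to1$ when $m'/m\to1$. If $\beta<1$, it also implies that $\Gamma$ is regularly varying with index $1-\beta$ (see [16], Chapter 1).

We use two standard probabilistic facts [17]. First, if the $\zeta_n\ge0$ are independent and identically distributed with positive mean, and $a_n\ge 0$ with $\sum a_n=\infty$, then $\sum a_n\zeta_n=\infty$ almost surely. Second, by Lévy's Borel–Cantelli lemma, adapted events $A_n$ occur infinitely often exactly when $\sum\Pr(A_{n+1}\mid\mathcal F_n)=\infty$, up to a null set.

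## 4. Results

Positive affine changes of a player's payoffs and assessments do not affect play. In this section and in Appendix A, we therefore take all payoffs to lie in $[0,1]$.

**Lemma 1.** *The following hold almost surely.*

*(i) $R^i_n$ is non-increasing. If $v^i$ denotes its limit, every action that player $i$ chooses infinitely often has an assessment of at least $v^i$ in all periods.*

*(ii) If $s$ is played infinitely often, then $v^i\ge g^i(s^i)$ for all $i$.*

*(iii) Suppose that $\sum1/c_m=\infty$ and that the maximin condition holds. If players end up playing $s$, then $s$ is a strict Nash equilibrium.*

**Proof.** (i) The unchosen actions keep assessments of at most $R^i_n$, so $R^i_{n+1}\le R^i_n$. An assessment is unchanged until its action is next chosen, and at that time it exceeds $v^i$.

(ii) No assessment falls below the lowest payoff of its action. Hence, $R^i_n\ge g^i(s^i)$ whenever $s_n=s$.

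(iii) Since $\sum_n\xi^i_n/c_n=\infty$, the assessment of $s^i$ converges to $u^i(s)$. By (i) and (ii), $u^i(s)\ge g^i(s^i)$ for every $i$. □

At each switch, the abandoned assessment falls some distance below $R^i_n$. The total of these falls is bounded, which gives the following estimate.

**Lemma 2.** *Let $\psi\ge0$ be integrable on $[0,1]$. Then, almost surely:*

$$\sum_{n:\ i\text{ switches in }n}\frac{(X^i_n-u^i_n)\,\psi(X^i_n)}{c_n}<\infty$$

**Proof.** Condition on the past at the start of period $n$, and drop the indices. A switch is possible only if $u<R<Q$, where $Q$ is the highest assessment. By Equation (1), $X$ then has distribution function $F(x)=((x-u)/(Q-u))^\kappa$ and density $\kappa F(x)/(x-u)$. By Fubini's theorem:

$$\mathbb E\Big[\mathbf 1_{X<R}\int_X^R\psi\Big]=\int_u^R\psi F=\mathbb E\Big[\mathbf 1_{X<R}\frac{(X-u)\psi(X)}{\kappa}\Big]$$

An action abandoned at $X$ is chosen again only when the second highest assessment is below $X$. Hence, the intervals $(X,R)$ of different switches away from the same action are disjoint. The left-hand sides therefore have an expected sum over $n$ of at most $|S^i|\int_0^1\psi$. Since $\kappa\le c_n$, the claim follows. □

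We can now state the first critical rate.

**Theorem 1.** *(a) If $\liminf c_m/\log m=0$, then, in every game satisfying the maximin condition and from all admissible initial assessments, players almost surely end up playing a strict Nash equilibrium.*

*(b) If $(c_m)$ is regularly varying and $\liminf c_m/\log m>0$, then there are a game with at most three players satisfying the maximin condition and admissible initial assessments for which, with positive probability, no Nash equilibrium is ever played.*

**Proof.** For (a), see Appendix A. The idea is that unsettled play offers about $n^{1/3}$ chances, within $n$ periods, for an action to be abandoned for good. Each chance succeeds with probability at least $e^{-Cc_n}$. Part (b) follows from Proposition 1 if $\beta\ge1$ and from Proposition 2 if $\beta<1$. □

Without payoff ties, the weights may decrease much faster. Play then settles even if the maximin condition fails.

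**Theorem 2.** *(a) If $\sum1/c_m^2=\infty$, then, in every game with no payoff ties and from all admissible initial assessments, players almost surely end up playing some action profile. Under the maximin condition, this profile is a strict Nash equilibrium.*

*(b) If $\sum1/c_m^2<\infty$, then there are a 3×3 game with no payoff ties satisfying the maximin condition and admissible initial assessments for which, with positive probability, no Nash equilibrium is ever played.*

**Proof.** Part (b) is Proposition 1. For (a), consider a player $i$ who switches infinitely often, in periods $n_1<n_2<\cdots$. Write $x_j$, $y_j$ and $r_j$ for the values of $X^i_n$, $u^i_n$ and $R^i_n$ at $n=n_j$, and put $v=v^i$.

Since $y_j<r_j$, $r_j\to v$ and there are finitely many payoffs, we have $y_j\le v$ for large $j$. By Lemma 1, we also have $r_{j+1}\ge x_j\ge v$ for large $j$. We consider only such $j$.

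Call switch $j$ *costly* if $y_j<v$. In that case, $y_j\le v-\delta$ for some $\delta>0$ that does not depend on $j$. Consecutive switches leave different actions, so $y_j\ne y_{j+1}$, and at least one of the two is costly. Apply Lemma 2 with:

$$\psi(x)=1+\sum_{y}\log\frac1{|x-y|}$$

where $y$ ranges over player $i$'s payoffs. This gives $\sum_{j\text{ costly}}\psi(x_j)/c_{n_j}<\infty$. Since $\psi\ge1$ and each non-costly switch follows a costly one, we also get $\sum_j1/c_{n_j}<\infty$.

If switch $j+1$ is costly, then $r_{j+1}-y_{j+1}\ge\delta$. Otherwise, $v=y_{j+1}$ is a payoff, switch $j$ is costly, and $\log(1/(r_{j+1}-y_{j+1}))\le\psi(x_j)$. Therefore:

$$\sum_j\frac1{c_{n_j}}\Big(1+\log\frac1{r_{j+1}-y_{j+1}}\Big)<\infty \tag{2}$$

Now, consider the phase $I$ whose last period is $n_{j+1}$. It begins after period $n_j$, and player $i$ receives $y_{j+1}$ throughout it. His assessment is still above $r_{j+1}$ at the start of its last period. Hence:

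$$\sum_{n\in I,\ n<n_{j+1}}\frac{\xi^i_n}{c_n}\le\log\frac1{r_{j+1}-y_{j+1}}$$

Put $\zeta_n=\min\{1,\xi^1_n,\dots,\xi^M_n\}$. It follows that $\sum_{n\in I}\zeta_n/c_n^2$ is at most the $j$-th term of Equation (2).

If play does not settle, then all phases are finite, and all but finitely many are ended by a player who switches infinitely often. Summing over these players gives $\sum_n\zeta_n/c_n^2<\infty$. This event has probability zero. The last claim of (a) follows from Lemma 1(iii). □

## 5. Games in Which Convergence Fails

### 5.1. A 3×3 Game

We add a safe action to a version of matching pennies:

| | H | T | Safe |
|---|---|---|---|
| **H** | 500, 0 | 0, 501 | −1, 2 |
| **T** | 1, 500 | 501, 1 | −2, 3 |
| **Safe** | 2, −1 | 3, −2 | 1000, 1000 |

Each player's nine payoffs are distinct. The profile (Safe, Safe) is a strict Nash equilibrium and is the best outcome for both players. At every other profile, someone who plays H or T receives at most one, whereas Safe guarantees two. Thus, the maximin condition holds.

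**Proposition 1.** *Let $\sum1/c_m^2<\infty$. Suppose that each player's initial assessments of H and T are distinct numbers in $(9,10)$ and that his assessment of Safe lies in $(3,4)$. Then, with positive probability, Safe is never chosen. If also $\sum1/c_m=\infty$, then, almost surely on this event, play cycles forever through the four profiles of H and T.*

**Proof.** See Appendix B. □

A phase of this cycle lasts about $c_m$ periods, and the switch that ends it lowers an assessment by about $1/c_m$. The fall per period is thus about $1/c_m^2$. When these falls are summable, the assessments of H and T need never come down to that of Safe.

### 5.2. A 2×2×2 Game

We first describe a *disappointed* player: one who has $J$ actions, starts with positive assessments and receives zero in every period. We may label his exponential variables by action and by number of plays without changing the law of the process. After $m$ plays, his assessment of $a$ is then $e^{-Y_a(m)}$, where:

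$$Y_a(m)=Y_a(0)+\sum_{l\le m}\xi_{a,l}/c_l$$

Let $\tau_n(a)$ count his choices of $a$ in periods $1,\dots,n$. An action $b$ had the highest assessment when it was last chosen. Hence, if $\tau_n(b)\ge1$:

$$Y_b(\tau_n(b)-1)\le Y_a(\tau_n(a))\quad\text{for all }a \tag{3}$$

Let $\mathcal H_n$ be generated by his choices $s_t$ and by the values $Z_t=-\log Q_t(s_t)$ for $t\le n$.

**Lemma 3.** *(i) Given $\mathcal H_n$, the variables $Y_a(\tau_n(a))-Z_n$, for the actions with $\tau_n(a)\ge1$, are independent and exponential with rates $c_{\tau_n(a)}$. Thus, once every action has been chosen:*

$$\Pr(s_{n+1}=a\mid\mathcal H_n)=\frac{c_{\tau_n(a)}}{\sum_bc_{\tau_n(b)}} \tag{4}$$

*(ii) If $\sum1/c_m=\infty$, every action is almost surely chosen infinitely often. If $(c_m)$ is regularly varying with index $\beta<1$, the probabilities in Equation (4) converge almost surely to $1/J$.*

*(iii) If $\sum1/c_m^2<\infty$, then $Y_a(m)-\Gamma(m)$ converges almost surely to a finite limit.*

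**Proof.** (i) The history reveals $Y_a(m)$ for $m<\tau_n(a)$. Since $Z_t$ is increasing, all that it reveals about $Y_a(\tau_n(a))$ is that this value exceeds $Z_n$. The claim follows because exponential variables are memoryless.

(ii) The first claim follows from $Y_a(m)\to\infty$ and Equation (3). Since $c_m\Gamma(m)\ge m$, Kolmogorov's strong law gives $Y_a(m)/\Gamma(m)\to1$. By Equation (3), $\Gamma(\tau_n(a))/\Gamma(\tau_n(b))\to1$. If $\beta<1$, then $\Gamma$ has a positive index of regular variation. Hence, $\tau_n(a)/\tau_n(b)\to1$, and so $c_{\tau_n(a)}/c_{\tau_n(b)}\to1$.

(iii) The difference is a martingale that is bounded in $L^2$. □

For $\beta<1$, a disappointed player with two actions thus behaves in the long run like a fair coin. In the next game, two other players bet on him. Player 1 chooses H or T, while players 2 and 3 choose Bet or Safe. The columns list the actions of players 2 and 3, and $0<\theta<1/2$:

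| | Bet, Bet | Bet, Safe | Safe, Bet | Safe, Safe |
|---|---|---|---|---|
| **H** | 0, 1, 0 | 0, 0, θ | 0, θ, 0 | 1, θ, θ |
| **T** | 0, 0, 1 | 1, 0, θ | 0, θ, 0 | −1, θ, θ |

The profile (H, Safe, Safe) is a strict Nash equilibrium. At (T, Safe, Safe), player 1 receives less than H guarantees. At all other profiles, some bettor receives less than $\theta$. Thus, the maximin condition holds.

Let the initial assessments be $1/2$ for H, $1/3$ for T, $1/2$ for Bet and $\theta$ for Safe.

**Proposition 2.** *Let $(c_m)$ be regularly varying with index $\beta<1$, and let $\liminf c_m/\log m>0$. For every $\varepsilon>0$, there is $\theta\in(0,1/2)$ such that, with probability at least $1-\varepsilon$, players 2 and 3 bet in all periods.*

**Proof.** See Appendix C. □

## 6. Unanimity Games

In a *unanimity game*, all players have the action set $\{1,\dots,J\}$. Player $i$ receives $a^i_j>0$ if everyone chooses $j$, and he receives zero if the choices differ. The strict Nash equilibria are the unanimous profiles. Once such a profile is played, it is played forever, because it raises the assessments of the chosen actions.

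For $M=J=2$, these are the games of Section 7 of [2]. All unanimity games satisfy condition (ii) of Theorem 1 in [2]. Larger ones may, however, also have non-strict equilibria with zero payoffs, which are excluded there.

**Theorem 3.** *Let $(c_m)$ be regularly varying, and put $\Lambda=\sup_n\sum_{n<m\le n^2}1/c_m$.*

*(a) If $\Lambda=\infty$, then, in every unanimity game and from all admissible initial assessments, players almost surely end up playing a unanimous profile.*

*(b) If $\Lambda<\infty$, consider a unanimity game with two actions, each of which is chosen by at least two players in period 1. Then, with positive probability, no unanimous profile is ever played.*

**Proof.** See Appendix D. □

The Bayesian bootstrap therefore coordinates any number of players. With $c_m=m\log(em)$, four players may fail forever, although each of them tries both actions infinitely often. With two actions, this cannot happen to fewer than four players.

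**Proposition 3.** *Let $(c_m)$ be regularly varying with $\sum1/c_m=\infty$. In a unanimity game with two actions and two or three players, players almost surely end up playing a unanimous profile from all admissible initial assessments.*

**Proof.** It suffices to show that independent disappointed players eventually agree. If $\beta<1$, this follows from Lemma 3(ii) and Lévy's lemma.

Otherwise, $\beta=1$. By Lemma 3(iii), each player's difference $Y_1(m)-Y_2(m)$ converges. The limit is continuously distributed, so it is not zero. By Equation (3), the player has a favourite action $a$ with $\tau_n(a)\ge n/2$ for all large $n$. By Equation (4), he eventually chooses it with conditional probability at least $1/2$.

All players but at most one share a favourite. The remaining player chooses that action infinitely often, so his conditional probabilities of choosing it have an infinite sum. The same is then true of the conditional probabilities of unanimity, and Lévy's lemma applies. □

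## 7. Non-Random Weighting Parameters

The cycle of Section 5.1 does not depend on the Beta distribution. It also occurs under the arithmetic mean of [2], where the $m$-th payoff from an action has weight $1/(m+1)$. In contrast with Proposition 7 of [2], failure now occurs on an open set of initial assessments.

**Proposition 4.** *Under the arithmetic mean and any tie break rule, from all initial assessments in Proposition 1, play in the 3×3 game cycles forever and Safe is never chosen.*

**Proof.** First, delete Safe. In each phase, one player wins at least 500, and the other receives zero or one. Only the loser can switch, and a switch exchanges the roles. Let $\ell_k$ be the length of phase $k$.

Suppose that the chosen action has been played $m$ times and has assessment $Q$, and let $r\le10$ be the other assessment. Each payoff $u$ adds $u-r$ to the surplus $(m+1)(Q-r)$. A win adds at least 490, and a loss removes at most 10. Therefore, $\ell_{k+1}\ge49\ell_k$.

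The switch ending phase $k$ multiplies the loser's lower assessment by at least $\ell_k/(\ell_k+1)$. Hence, all four assessments remain above:

$$9\cdot\frac12\cdot\Big(1-\sum_{k\ge1}49^{-k}\Big)>4$$

Restoring Safe thus changes nothing. Every phase ends, since the loser's assessment would otherwise tend to zero or one. □

## 8. Conclusions and Discussion

Within the family of Beta weights, we have found how far the assumption of identically distributed weights can be relaxed. In full generality, the maximin condition tolerates only a sub-logarithmic decrease. Removing payoff ties moves the boundary to $1/\sqrt m$, and unanimity games move it to $1/(m\log m)$.

In all three examples, the weights can be chosen to have an infinite sum, so that the assessment of every action in use forgets its initial value. What is lost is the exploration that random weights provide. The convergence proofs use the memoryless property of $-\log(1-\lambda)$, and we have not shown that the same boundaries hold for other distributions.

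## Appendix

### A. Proof of Theorem 1(a)

Since $\Gamma(n)\ge n/c_n$ is unbounded, Lemma 1(iii) applies. It suffices to show that play settles almost surely.

#### A.1. Reduction to Countably Many Cases

Fix $n_0\ge2$, $\delta\in(0,1)$ and numbers $w^i$ such that each payoff of player $i$ either equals $w^i$ or differs from it by at least $\delta$. At a given profile, call player $i$ *low*, *level* or *high* according to whether his payoff is below, equal to or above $w^i$. Call the profile *bad* if some player is low.

Let $\sigma$ be the first period $t\ge n_0$ in which one of the following fails:

- (A) For all $i$, we have $w^i\le R^i_t\le w^i+\delta/2$ and $X^i_{t-1}\ge w^i$.
- (B) Either $s_t$ is bad, or it is a strict Nash equilibrium at which some level player has $R^i_t>w^i$.

Suppose that play does not settle. Choose a rational $\delta$ such that every payoff of player $i$ other than $v^i$ is at distance at least $2\delta$ from $v^i$. Put $w^i=v^i$ if $v^i$ is one of his payoffs. Otherwise, choose a rational $w^i\in(v^i-\delta/4,v^i)$.

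By Lemma 1(i), (A) holds for all large $t$. By Lemma 1(ii) and the maximin condition, a profile played infinitely often is either bad or a strict equilibrium. If it is not bad and no level player has $R^i_t>w^i$, then $u^i_t\ge R^i_t$ for all $i$, and nobody ever switches again. Hence, (B) also holds for all large $t$.

Thus, $\sigma=\infty$ for one of countably many choices of $(n_0,\delta,w)$. We fix one choice and show that $\Pr(\sigma=\infty)=0$.

For $n_0\le t<\sigma$, define:

$$D^i_t=\log\frac{Q^i_t(s^i_t)-w^i}{R^i_t-w^i}\in(0,\infty]$$

In such a period, a high player does not switch. A level player switches if $\xi^i_t/\kappa^i_t>D^i_t$. Otherwise, his value of $D$ falls by $\xi^i_t/\kappa^i_t$.

Call period $t$ *eventful* if $s_t$ is bad or someone switches in it. Fix a large $n$ with $c:=c_n\le\log n$. Replacing each $c_m$ by $\min\{c_m,c\}$ does not alter the first $n$ periods. In estimating $\Pr(\sigma>n)$, we may therefore assume that $1\le\kappa^i_t\le c$ for all $t$. Put $K=\sum_i|S^i|$.

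#### A.2. Many Eventful Periods Are Unlikely

We claim that there is a constant $C$, independent of $n$, with the following property. From any stopping time $t$ with $n_0\le t<\sigma$, the conditional probability that $[t,\sigma)$ contains at most $K+2$ eventful periods is at least $e^{-Cc}$.

We describe three stages, each of which is needed only if $\sigma$ has not yet arrived.

*Stage 1: separating the assessments.* Call a period *ready* if its profile is bad or all level players have $D\ge1/2$. Call two actions of player $i$ *separated* if one has an assessment of at most $w^i$, or if their excesses over $w^i$ differ by a factor of at least $e^{1/2}$.

Until a ready period arrives, we require every update by a level player to be *clean*, meaning that it leaves the chosen action separated from all his other actions. The fall in $\log(Q-w^i)$ has density at least $e^{-Kc}$ on $[0,K]$. The other actions exclude a set of length at most $K-1$. Hence, each such update is clean with probability at least $e^{-Kc}$.

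Clean updates preserve separation. So do updates by high players. Indeed, the highest assessment either rises or remains at least $w^i+\delta$, while the others are at most $w^i+\delta/2$, and $2>e^{1/2}$. Therefore, an action that has had a clean update has $D\ge1/2$ whenever it is chosen again in this stage.

Each period that is not ready thus gives some action its first clean update. Consequently, with probability at least $e^{-MK^2c}$, a ready period or $\sigma$ arrives after at most $K$ periods.

*Stage 2: a single switch.* Suppose that the ready profile is not bad. By (B), it is a strict equilibrium, and some level player has a finite $D$. Follow the level players' values of $D$ as if the profile stayed fixed. Let $t'$ be the first period, starting from the ready one, in which one of these values is at most one. This period is almost surely finite.

If $t'$ is later than the ready period, condition on $t'$ and on the set of players whose values have crossed one. Their distances below one are independent exponential variables with rates of at least one. Put $\eta=1-e^{-1/2}$. In either case, with probability at least $\eta^M$, all level players have $D\ge1/2$ in period $t'$, and so nobody has switched.

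In period $t'$, with probability at least $e^{-c}\eta^M$, a specified level player with $D\le1$ switches and nobody else does. Since he leaves a strict equilibrium, he is low at the next profile, which is therefore bad.

*Stage 3: a large weight.* At a bad profile, a low player has $X^i<w^i$ whenever $1-\lambda^i<\delta$. By Equation (1), this has probability at least $\delta^c$. Condition (A) then fails in the next period.

The three stages contain at most $K+2$ eventful periods. Since $c\ge1$, the claim follows. Applying it after every $K+3$ eventful periods gives:

$$\Pr\big([n_0,\sigma)\text{ contains at least }n^{1/3}\text{ eventful periods}\big)\le(1-e^{-Cc})^{\lfloor n^{1/3}/(K+3)\rfloor} \tag{5}$$

#### A.3. Few Eventful Periods Are Unlikely

Put $\ell=\lceil n^{1/2}\rceil$. With probability $1-o(1)$, the following hold for all players:

1. No update in periods $t\le n$ takes an assessment $Q>w^i$ to a value $X$ with $|X-w^i|<n^{-2}(Q-w^i)$.
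2. Any $\ell$ consecutive variables among $\xi^i_1,\dots,\xi^i_n$ sum to at least $\ell/2$.
3. If $R^i_{n_0}>w^i$, then $R^i_{n_0}-w^i\ge1/n$.

For the first statement, such an update requires $Q-u\ge(Q-w^i)/2$. The density of $1-\lambda$ is at most $c$, so the update has conditional probability at most $4cn^{-2}$. A union bound then applies. The second statement follows from Chernoff's bound. The third holds because the law of $R^i_{n_0}$ does not depend on $n$.

Suppose that these statements hold, that $\sigma>n$ and that $[n_0,n]$ contains fewer than $n^{1/3}$ eventful periods. The value $R^i_t$ changes only when player $i$ switches, and then $R^i_{t+1}\ge X^i_t$. By (A) and the first statement, each switch in $[n_0,n)$ multiplies $R^i_t-w^i$ by at least $n^{-2}$. Hence, throughout $[n_0,n]$, every finite value of $D$ for a level player is at most $(1+2n^{1/3})\log n$.

On the other hand, for large $n$, the interval $[n_0,n]$ contains $\ell$ consecutive uneventful periods. By (B), some level player begins them with a finite $D$. Without his switching, this value falls by at least $\ell/(2c)\ge n^{1/2}/(2\log n)$. For large $n$, this is a contradiction.

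Thus, $\Pr(\sigma>n)$ is at most $o(1)$ plus the right-hand side of Equation (5). Both tend to zero along a sequence with $c_n/\log n\to0$. □

### B. Proof of Proposition 1

Delete Safe from the game. It suffices to show that, with positive probability, all four remaining assessments stay above four forever. On that event, the two processes coincide.

Since $R^i_n\le10$, the player who wins at least 500 never switches. When the loser switches, the roles are exchanged. Any four consecutive phases thus contain all four profiles. Let $\ell_k\le\infty$ be the length of phase $k$. Conditions below on phases that never begin, or on switches that never occur, are void.

**Target lengths.** Put $L_1=\dots=L_4=1$ and, for $k\ge4$:

$$m_k=\Big\lceil\frac{L_1+\dots+L_{k-3}}4\Big\rceil,\qquad L_{k+1}=\min\{2L_k,\lfloor c_{m_k}\rfloor\}$$

The sequence $(L_k)$ is non-decreasing, and $L_{k+1}\le16L_{k-3}$. Considering the two cases in the minimum, we obtain:

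$$\frac1{L_{k+1}}\le\frac1{2L_k}+\frac{64L_{k-3}}{c_{m_k}^2},\qquad \sum_{k\ge4}\frac{L_{k-3}}{c_{m_k}^2}\le\sum_{t\ge1}\frac1{c_{\lceil t/4\rceil}^2}<\infty$$

Hence, $\sum1/L_k<\infty$.

If $\ell_j\ge L_j$ for all $j\le k$, then, by the end of phase $k$, each action has been played at least $L_{k-3}+L_{k-7}+\cdots\ge m_k$ times.

**The induction step.** Consider the $L_k$ periods starting with the first period of phase $k$. Let $A_k$ be the event that the variables $\xi$ of that phase's winner sum to at least $L_k/2$ over these periods. Let $B_k$ be the event that those of its loser sum to at most $2L_k$. By Chebyshev's inequality, given the past, the probability that either event fails is at most $5/L_k$.

Suppose that $k\ge4$, that $L_j\le\ell_j<\infty$ for $j\le k$, and that $A_k$ and $B_{k+1}$ hold. We show that $\ell_{k+1}\ge L_{k+1}$.

The winner of phase $k$ keeps his action through phase $k+1$. Let $r\in(0,10]$ be his other assessment, and let $\kappa$ be his parameter in the last period of phase $k$. Then, $\kappa\ge c_{m_k}\ge L_{k+1}$, so $x:=L_{k+1}/\kappa\le1$.

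His parameters in phase $k$ are at most $\kappa$, and $L_k/(2\kappa)\ge x/4$. By $A_k$, he ends that phase with an assessment of at least:

$$r+490(1-e^{-x/4})\ge r+98x$$

His parameters in phase $k+1$ are at least $\kappa$, and his payoffs are non-negative. By $B_{k+1}$, for the next $L_{k+1}$ updates, his assessment is at least $(r+98x)e^{-2x}$. This exceeds $r$, because $r(e^{2x}-1)\le64x$. Thus, $\ell_{k+1}\ge L_{k+1}$, and his parameter at the next switch is at least $L_{k+1}$.

**The total fall.** A player's lower assessment changes only when he switches. By the memoryless property, at the switch ending phase $k$, it falls by:

$$(r-u)(1-e^{-\xi'_k/\kappa'})\le10\,\xi'_k/\kappa'$$

Here, $u$ and $\kappa'$ are his payoff and parameter in that period, and $\xi'_k$ is standard exponential, given the past and the occurrence of the switch.

Choose $K\ge4$ with $\sum_{k>K}1/L_k<1/10$. Let $G$ be the event that $L_k\le\ell_k<\infty$ for $k\le K$, that $A_K$ holds and that all four assessments exceed eight after phase $K$. This event has positive probability, because the weights have full support. Each loser can receive $L_k$ very small weights and then one that places him just below his other assessment. The event $A_K$ restricts only the winner's weights.

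Given $G$, the probability that some $A_k$ or $B_k$ with $k>K$ fails is less than $1/2$. By Markov's inequality, the probability that $\sum_{k>K}10\xi'_k/L_k\ge4$ is less than $1/4$. Outside these two events, the induction applies to all phases, and all assessments remain above four.

The last claim of the proposition follows from Lemma 1(iii). □

### C. Proof of Proposition 2

Consider the process in which players 2 and 3 are forced to bet. It does not depend on $\theta$, and player 1 is disappointed in it. We show that each bettor's assessment of Bet almost surely has a positive infimum. It then suffices to choose $\theta$ below both infima with probability at least $1-\varepsilon$, since on that event the forced process is the actual one.

We treat player 2, as the argument for player 3 is the same. Let $q_n$ be his assessment of Bet, let $\xi_n=\xi^2_n$, and let $b_n$ be the indicator that player 1 chooses H.

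Choose $a>0$ with $c_n\ge a\log n$ for all $n$. Put $K=24/a$, $\ell=\lceil Kc_n\rceil$ and $I=(n-\ell,n]$. Since $\beta<1$, we have $\ell=o(n)$. Hence, $c_n/2\le c_t\le c_n$ on $I$ for large $n$. Unrolling the updates and using $e^x-1\ge x$ gives:

$$q_{n+1}\ge\Big(\sum_{t\in I}\frac{b_t\xi_t}{c_t}\Big)\exp\Big(-\sum_{t\in I}\frac{\xi_t}{c_t}\Big) \tag{6}$$

Let $b'_t=b_t$ if $\Pr(b_t=1\mid\mathcal H_{t-1})\ge1/3$, and let $b'_t=1$ otherwise. By Lemma 3(ii), $b'_t=b_t$ for all large $t$.

The variables $\xi_t$ are independent of player 1's process. Hence, given $\mathcal H_{t-1}$ and $\xi_1,\dots,\xi_{t-1}$, the expectation of $e^{-b'_t\xi_t}$ is at most $5/6\le e^{-1/6}$. Exponential Markov inequalities now give:

$$\Pr\Big(\sum_{t\in I}b'_t\xi_t<\frac\ell{12}\Big)\le e^{-\ell/12}\le n^{-2},\qquad\Pr\Big(\sum_{t\in I}\xi_t>2\ell\Big)\le(2/e)^\ell\le n^{-2}$$

By the Borel–Cantelli lemma and Equation (6), almost surely $q_{n+1}\ge(K/12)e^{-4(K+1)}$ for all large $n$. Since every $q_n$ is positive, $\inf_nq_n>0$. □

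### D. Proof of Theorem 3

Up to the first unanimous period, the players behave as independent disappointed players. We work with these players throughout.

#### D.1. Part (a)

Let $p^i_t$ be the conditional probability, given his history $\mathcal H^i_t$, that player $i$ chooses action 1 in period $t+1$. By independence and Lévy's lemma, it suffices to show that $\sum_t\prod_ip^i_t=\infty$ almost surely.

Since $\Lambda=\infty$, we have $\sum1/c_m=\infty$, and so $\beta\le1$. If $\beta<1$, Lemma 3(ii) gives the result.

Let $\beta=1$, and put $\varepsilon=1/(4M)$. The differences $\Gamma(n)-\Gamma(n^{1-\varepsilon})$ are unbounded. Otherwise, applying the bound a fixed number of times would bound $\Gamma(n^2)-\Gamma(n)$. Take $n$ along a sequence on which these differences tend to infinity.

For $Jn<t\le2Jn$, each player has an action $b$ with $\tau_t(b)\ge n+1$. By Equation (3) and Lemma 3(iii), there is a finite random constant $C$ such that, for all players and all actions $a$:

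$$\Gamma(\tau_t(a))\ge\Gamma(n)-C$$

For large $n$ in the sequence, this implies $\tau_t(a)>n^{1-\varepsilon}$. By Equation (4) and $c_m=m^{1+o(1)}$, we then have:

$$p^i_t\ge\frac{c_{\lceil n^{1-\varepsilon}\rceil}}{Jc_{2Jn}}\ge n^{-2\varepsilon}$$

These periods contribute at least $n^{1-2\varepsilon M}=n^{1/2}$ to the sum, which therefore diverges.

#### D.2. Part (b)

Since $\Gamma(n^2)-\Gamma(n)\ge(n^2-n)/c_{n^2}$, the condition $\Lambda<\infty$ implies $\beta\ge1$. In particular, $\sum1/c_m^2<\infty$.

For each player, let $b$ denote his action in period 1, and let $a$ denote his other action. Unanimity requires all members of one of the two initial groups to choose their action $b$.

Let $x$ exceed all initial values $Y_a(0)$ and $Y_b(0)$. We condition on the event that $Y_b(1)>x$ for every player, which has positive probability. The players remain independent, and $Y_b(1)-x$ is exponential with rate $c_1$. Everyone chooses $a$ in period 2.

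Lemma 3(i) remains valid, except that $Z_n$ is replaced by $\max\{Z_n,x\}$ for action $b$. This can only make $b$ less likely. Hence, for $n\ge2$:

$$\Pr(s_{n+1}=b\mid\mathcal H_n)\le c_{\tau_n(b)}/c_{\tau_n(a)} \tag{7}$$

If $\tau_n(b)\le1+n^{1/8}$, the right-hand side is at most $n^{-7\beta/8+o(1)}$. Choose $n_0\ge2$ such that it is then at most $n^{-3/4}$ for all $n\ge n_0$, and such that $\sum_{n\ge n_0}2n^{-3/2}<1/4$.

By Lemma 3(iii), there is a constant $C>0$, independent of $x$, such that the following event $F$ has probability at least $3/4$. For all players and all $m\ge1$:

$$Y_a(m)\le\Gamma(m)+C,\qquad Y_b(m)\ge x+\Gamma(m)-C$$

Now, take $x>2C+3\Lambda+\Gamma(n_0)$. On $F$, if $\tau_n(b)\ge2$, Equation (3) gives:

$$\Gamma(n)-\Gamma(\tau_n(b)-1)\ge x-2C>3\Lambda+\Gamma(n_0)$$

This has two consequences. First, $n>n_0$, so nobody returns to $b$ by period $n_0$, and there is no unanimity up to that period. Second, $\Gamma(m^8)-\Gamma(m)\le3\Lambda$ for every $m$, so $\tau_n(b)-1<n^{1/8}$.

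Thus, for every $n$, the event $F$ is contained in the event that all players have $\tau_n(b)\le1+n^{1/8}$. The latter event is determined by the histories $\mathcal H^i_n$. Each initial group has at least two members. Hence, on that event and for $n\ge n_0$, Equation (7) bounds the conditional probability of unanimity in period $n+1$ by $2n^{-3/2}$.

Summing over $n\ge n_0$, we find that $F$ holds and unanimity never occurs with conditional probability at least $3/4-1/4=1/2$. □

## References

1. Sarin, R.; Vahid, F. Payoff assessments without probabilities: A simple dynamic model of choice. *Games Econ. Behav.* **1999**, *28*, 294–309.
2. Funai, N. An adaptive learning model in coordination games. *Games* **2013**, *4*, 648–669.
3. Rubin, D.B. The Bayesian bootstrap. *Ann. Stat.* **1981**, *9*, 130–134.
4. Robbins, H.; Monro, S. A stochastic approximation method. *Ann. Math. Stat.* **1951**, *22*, 400–407.
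5. Sarin, R. Simple play in the prisoner's dilemma. *J. Econ. Behav. Organ.* **1999**, *40*, 105–113.
6. Conjeaud, I. Algorithmic collusion with endogenous exploration. arXiv:2312.02644.
7. Xu, Z.; Zhao, W. Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147.
8. Leslie, D.S.; Collins, E.J. Individual Q-learning in normal form games. *SIAM J. Control Optim.* **2005**, *44*, 495–514.
9. Cominetti, R.; Melo, E.; Sorin, S. A payoff-based learning procedure and its application to traffic games. *Games Econ. Behav.* **2010**, *70*, 71–83.
10. Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*; Springer: Berlin, Germany, 1999; pp. 1–68.
11. Lamberton, D.; Pagès, G.; Tarrès, P. When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.* **2004**, *14*, 1424–1454.
12. Tiapkin, D.; Belomestny, D.; Calandriello, D.; Moulines, É.; Munos, R.; Naumov, A.; Perrault, P.; Valko, M.; Ménard, P. Model-free posterior sampling via learning rate randomization. *Adv. Neural Inf. Process. Syst.* **2023**, *36*; arXiv:2310.18186.
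13. Shapley, L.S. Some topics in two-person games. In *Advances in Game Theory*; Princeton University Press: Princeton, NJ, USA, 1964; pp. 1–28.
14. Athreya, K.B.; Karlin, S. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Stat.* **1968**, *39*, 1801–1817.
15. Davis, B. Reinforced random walk. *Probab. Theory Relat. Fields* **1990**, *84*, 203–229.
16. Bingham, N.H.; Goldie, C.M.; Teugels, J.L. *Regular Variation*; Cambridge University Press: Cambridge, UK, 1987.
17. Durrett, R. *Probability: Theory and Examples*, 5th ed.; Cambridge University Press: Cambridge, UK, 2019.
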